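\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}

\begin{document}

\title{Exact subdifferential calculus beyond Banach spaces:\\ an independence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the calculus of exact subdifferentials, including the
representation of normal cones to sublevel sets by subgradients at nearby
points, can hold for all proper lower semicontinuous convex functions on a
barrelled space that is not a Banach space. For spaces with a Schauder basis we
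show that this is undecidable in ZFC. Under Jensen's principle $\diamondsuit$ we
construct an infinite-dimensional, complete, reflexive, nuclear space which
satisfies a smooth variational principle, the theorems of Bishop--Phelps,
Br\o ndsted--Rockafellar and Rockafellar, and the sequential formula of Cabot and
Thibault. In Cohen's model, a barrelled space with a basis is a Banach space as
soon as every proper lower semicontinuous convex function on it has a subgradient
somewhere.
\end{abstract}

\section{Introduction}

Cabot and Thibault \cite{CT} showed that if $X$ is a reflexive Banach space,
$\Phi:X\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous (lsc),
and $\Phi(\bar x)$ is finite, then
\begin{equation}
\mathrm N_{[\Phi\le\Phi(\bar x)]}(\bar x)=\limsup_{x\to\bar x}\R_+\partial\Phi(x).
\label{seq}
\end{equation}
No qualification condition is needed, and the upper limit is taken along strongly
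convergent sequences. For arbitrary Banach spaces they gave a variant with weak*
convergent nets, which in the notation of \cite{HS} reads
\begin{equation}
\mathrm N_{[\Phi\le\Phi(\bar x)]}(\bar x)=
\limsup_{\substack{x\to\bar x,\ \mu\ge0\\ \mu(\Phi(x)-\Phi(\bar x))\to0\\
\mu\langle\cdot,x-\bar x\rangle\to0}}\mu\partial\Phi(x).
\label{net}
\end{equation}
Hantoute and Svensson \cite{HS} took the problem to locally convex (lc) spaces.
There the normal cone can always be described by $\eps$-subdifferentials (see
also \cite{CCH}), but they obtain (\ref{net}) only when $X$ is Banach or $\Phi$
has an additional property, such as epi-pointedness. The same alternative occurs
in the theorems of Bishop--Phelps \cite{BP}, Br\o ndsted--Rockafellar \cite{BR}
and Rockafellar \cite{R}; see \cite{CHP} for the epi-pointed case. We study
whether it is forced. If the calculus of exact subdifferentials is valid for
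\emph{all} proper lsc convex functions on $X$, must $X$ be a Banach space?

Subdifferentials depend only on the dual pair, and conjugation exchanges the two
members of the pair. So subgradients also exist in a Banach space with its weak
topology, and in a dual Banach space with its weak* topology. We discard these
disguises by requiring $X$ to be barrelled. All the evidence known to us then
suggests a positive answer. Starting from a supportless convex set of Klee
\cite{K}, Br\o ndsted and Rockafellar \cite{BR} found a nowhere subdifferentiable
function on $\R^{\N}$. Such a function exists on every non-normable Fr\'echet
space, because these spaces have $\R^{\N}$ as a quotient \cite{E}. There are
bounded counterexamples in products of Banach spaces \cite{P}, and the theory
also fails in incomplete normed spaces \cite{BT,F,W}.

We shall prove that the statement
\begin{equation}
\begin{array}{c}
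\textit{every barrelled space with a Schauder basis in which (\ref{net}) holds}\\
\textit{for all $\Phi$ and $\bar x$ is a Banach space}
\end{array}
\label{statement}
\end{equation}
can be neither proved nor refuted from the usual axioms of set theory (ZFC),
provided that they are consistent. The same is true if (\ref{net}) is replaced by
the density of the points of subdifferentiability, by the maximal monotonicity of
subdifferentials, or by the existence of a single subgradient for each $\Phi$.

In one direction, we assume Jensen's principle $\diamondsuit$ and construct an
infinite-dimensional, complete, reflexive and \emph{nuclear} space $X$ with the
following property. For every proper lsc function $f$ that is bounded below,
convex or not, there is a continuous Hilbertian norm $p$, as small as we wish on a
given bounded set, such that
\begin{equation}
f+p^2\quad\text{attains its minimum on }X.\label{vp}
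\end{equation}
This is a smooth variational principle in the spirit of \cite{BoP}, in a space
with no infinite-dimensional normable subspace. It gives all the theorems
mentioned above, and even the sequential formula (\ref{seq}). The variational
principles available in general lc spaces (e.g., \cite{H}) use the gauge of a
bounded set or a whole family of seminorms. Such perturbations need not be
continuous, and so do not produce subgradients. In the other direction, we show
that (\ref{statement}) holds after $\aleph_2$ Cohen reals are added to a model of
the continuum hypothesis (CH).

Our space is defined by a gap of weights, in the sense of Hausdorff (compare the
tight gaps of \cite{NV}). The principle $\diamondsuit$ predicts a countable part
of each function, as in Jensen's construction of a Souslin tree \cite{J}. The
analytic difficulty is to insert a new norm that suits the predicted function
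without closing the gap. We solve it with Struwe's monotonicity trick \cite{St}.
Set theory is already known to affect a different question on support points,
namely Rolewicz's problem for nonseparable Banach spaces (see \cite{T}).

Section \ref{s2} contains the notation and the two set-theoretic hypotheses. The
space is constructed in Section \ref{s3}, Theorem \ref{space}, and its
subdifferential calculus is developed in Section \ref{s4}. Section \ref{s5} gives
the converse, Theorem \ref{converse}, and the independence result, Corollary
\ref{indep}. Two auxiliary lemmas are proved in the Appendix.

\section{Notations and Definitions\label{s2}}

All lc spaces are real and Hausdorff, and $\N=\{1,2,\dots\}$. We write $Y$ for the
topological dual of $X$, $\theta$ for the origin, and $\mathcal N_X(\theta)$ for
the family of its neighborhoods. The strong topology of $Y$ is that of uniform
convergence on bounded sets. A barrel is a closed, absolutely convex and absorbing
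set. The space $X$ is barrelled if every barrel belongs to $\mathcal N_X(\theta)$;
bounded subsets of $Y$ are then equicontinuous. It is reflexive if it coincides,
topology included, with the strong dual of its strong dual. Reflexive spaces are
barrelled. A Schauder basis is a sequence $(e_i)$ such that each $x\in X$ has a
unique expansion $\sum_ix(i)e_i$, with coefficients depending continuously on $x$.
We refer to \cite{Sch} for these notions and for nuclear spaces.

A norm $p$ is Hilbertian if it comes from an inner product $(\cdot\mid\cdot)_p$.
When $p$ is continuous, $J_px:=(x\mid\cdot)_p$ defines a continuous linear map from
$X$ to its strong dual.

The set of proper, convex and lsc functions on $X$ is $\Gamma_0(X)$. For
$\Phi\in\Gamma_0(X)$, $x\in\dom\Phi$ and $\eps\ge0$,
\[
\partial_\eps\Phi(x):=\{y\in Y\mid\langle y,z-x\rangle\le\Phi(z)-\Phi(x)+\eps
\text{ for all }z\in X\},
\]
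and $\partial\Phi:=\partial_0\Phi$. These sets are empty off $\dom\Phi$. The
conjugate of $\Phi$ is $\Phi^*$. The indicator function, the support function and
the normal cone of a set $C$ are $\mathrm I_C$, $\sigma_C$ and
$\mathrm N_C=\partial\mathrm I_C$. The class $\Gamma_0(Y)$ refers to the weak*
topology, and subgradients of its members are taken in $X$.

\begin{defi}
The space $X$ has property \emph{(S)} if every $\Phi\in\Gamma_0(X)$ has a
subgradient at some point.
\end{defi}

Since $\partial\Phi^*=(\partial\Phi)^{-1}$, property (S) also says that every
member of $\Gamma_0(Y)$ has a subgradient at some point.

\begin{defi}
The space $X$ has property \emph{(V)} if, for every bounded set $B\subset X$ and
every sequence of proper functions $f_k:X\to[0,+\infty]$, there are a continuous
Hilbertian norm $p$ with $p\le1$ on $B$, a compact set $K\subset X$ and numbers
$r_k>0$ such that
\[
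\inf_X(f_k+p^2)=\inf_{r_kK}(f_k+p^2)\quad\text{for all }k\in\N,
\]
and $r_k=2^{-k}$ for every $k$ that satisfies
\begin{equation}
\inf_Uf_k\le8^{-k}\quad\text{for all }U\in\mathcal N_X(\theta).\label{small}
\end{equation}
\end{defi}

A \emph{weight} is a sequence $u=(u(i))_{i\in\N}$ of positive numbers. Operations
and inequalities between sequences are coordinatewise,and $u=O(v)$ means that $u/v$ is bounded. We use the Hilbert spaces
\[
H(u):=\Big\{x\in\R^{\N}\ \Big|\ \|x\|_u^2:=\sum\nolimits_iu(i)x(i)^2<+\infty\Big\}.
\]
Let $\exp_m$ be the $m$-th iterate of the exponential. A weight $r$ is
\emph{rapid} if, for each $m\in\N$, we have $r(i)\ge\exp_m(i)$ for all large $i$.
An example is $r(i)=\exp_i(i)$. We write $u\ll v$ when $v/u$ is rapid. This
relation is transitive, and we have the following facts.

\begin{itemize}
\item[(W1)] If $r$ is rapid, then $\sum_i1/r(i)<+\infty$, and $cr^s$ is rapid for
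all $c,s>0$. If also $r>1$, then $\log r$ is rapid.
\item[(W2)] If $r_1,r_2,\dots$ are rapid, there is a rapid $\rho\ge e$ with
$\rho=O(r_n)$ for all $n$. Indeed, choose $i_1<i_2<\cdots$ so that
$r_n(i)\ge\exp_m(i)$ for $n\le m$ and $i\ge i_m$. Put $\rho(i)=\exp_m(i)$ for
$i_m\le i<i_{m+1}$, and $\rho(i)=e$ for $i<i_1$.
\item[(W3)] A closed ball of $H(v)$ is compact for coordinatewise convergence. If
$u\ll v$, this topology agrees on the ball with that of $\|\cdot\|_u$, because
$u(i)/v(i)\to0$.
\end{itemize}

Our first set-theoretic hypothesis is $\diamondsuit$. It holds in G\"odel's
constructible universe and implies CH \cite{J,Ku}. We use it in the following
form.

\begin{itemize}
\item[$(\diamondsuit)$] A set $\Lambda$ with the cardinality of the continuum can
be enumerated as $\{\lambda_\alpha\mid\alpha<\omega_1\}$. If
$\Lambda_\gamma:=\{\lambda_\alpha\mid\alpha<\gamma\}$, there are sets
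$A_\gamma\subset\Lambda_\gamma$, $\gamma<\omega_1$, with this property: for every
$E\subset\Lambda$ and every $\pi:\omega_1\to\omega_1$, some limit ordinal
$0<\gamma<\omega_1$ satisfies $E\cap\Lambda_\gamma=A_\gamma$ and
$\pi(\alpha)<\gamma$ for all $\alpha<\gamma$.
\end{itemize}

The second hypothesis concerns the Polish spaces $T:=\N^{\N}$ and
$Z:=\R^{\N}\times\R^{\N}$. Its consistency is proved in Lemma \ref{cohen}.

\begin{itemize}
\item[(C)] Let $A\subset Z$ be any set and let $\mathcal R\subset Z\times T\times Z$
be Borel. Suppose that for each $\tau\in T$ there is $w\in Z$ with
$(z,\tau,w)\in\mathcal R$ for all $z\in A$. Then there is a Borel map
$g:T\times T\to Z$ such that, for each $z\in A$, the set
$\{(\tau,\sigma)\mid(z,\tau,g(\tau,\sigma))\in\mathcal R\}$ is not meager.
\end{itemize}

\section{A variational principle in a nuclear space\label{s3}}

The following lemma is the basic step of the construction, and needs no additional
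axiom. It inserts two weights $u\ll v$ in a countable gap. The first will define a
continuous norm, and the second a compact set.

\begin{lem}\label{step}
Let $u_1\ll u_2\ll\cdots$ and $v_1,v_2,\dots$ be weights with $u_n\ll v_j$ for all
$n,j$. Put $F:=\bigcap_nH(u_n)$, and let $\mathcal U$ be the set of weights that
are $O(u_n)$ for some $n$. Given $b\in F$ and nonempty sets
$P_k\subset F\times\R_+$, $k\in\N$, define for every weight $w$
\[
m_k(w):=\inf\{t+\|x\|_w^2\mid(x,t)\in P_k\}.
\]
Then there are weights $u,v$ and numbers $R,r_k>0$ such that, for all $n$ and $k$:

\emph{(i)} $u_n\ll u\ll v\ll v_n$ and $\|b\|_u\le\|b\|_v\le1$;

\emph{(ii)} $m_k(u)=\sup\{m_k(w)\mid w\in\mathcal U,\ w\le u\}$;

\emph{(iii)} $m_k(u)=\inf\{t+\|x\|_u^2\mid(x,t)\in P_k,\ \|x\|_v\le r_kR\}$;

\emph{(iv)} $r_k=2^{-k}$ if $m_k\le8^{-k}$ on $\mathcal U$.
\end{lem}

\begin{dem}
By (W2) there is a rapid $\rho\ge e$ with $\rho u_n=O(u_{n+1})$ for all $n$. The
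set $\mathcal U$ is stable under sums and under multiplication by $\rho^s$,
$s\ge0$. Each $w\in\mathcal U$ is $O(v_j)$ for all $j$, and $\|\cdot\|_w$ is finite
on $F$.

Let $(k_n,s_n)_n$ run through $\N\times(\mathbb Q\cap[0,1])$, taking each value
infinitely often. We choose $\eps_n>0$ and then $(x_n,t_n)\in P_{k_n}$ by
recursion. First, $\eps_n$ is taken so small that
\begin{equation}
\eps_n\rho^2u_n\le2^{-n}v_j\ \ (j\le n),\qquad
\eps_n\|b\|^2_{\rho^2u_n}\le2^{-n},\qquad
\eps_n\|x_j\|^2_{\rho u_n}\le2^{-n}\ \ (j<n).\label{eps}
\end{equation}
Next, with $w_n:=\sum_{j\le n}\eps_ju_j\in\mathcal U$, we require
\begin{equation}
t_n+\|x_n\|^2_{\rho^{s_n}w_n}\le m_{k_n}(\rho^{s_n}w_n)+2^{-n}.\label{xn}
\end{equation}
By (\ref{eps}), $\bar w:=\sum_n\eps_nu_n$ is a weight, and
\begin{equation}
\rho^2\bar w=O(v_j)\ \text{ for all }j,\qquad\|b\|_{\rho^2\bar w}\le1.\label{wbar}
\end{equation}

Consider the non-decreasing functions on $[0,1]$
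\[
V_k(s):=m_k(\rho^s\bar w),\qquad W_k(s):=\sup_nm_k(\rho^sw_n).
\]
Clearly $0\le W_k\le V_k$. If $(k_n,s_n)=(k,s)$, then (\ref{eps}) and (\ref{xn})
give
\[
V_k(s)\le t_n+\|x_n\|^2_{\rho^sw_n}+\sum_{l>n}2^{-l}\le m_k(\rho^sw_n)+2^{1-n}.
\]
Hence $V_k$ is finite on $[0,1]$, and $V_k=W_k$ at rational points. By
monotonicity, $V_k(s)=W_k(s)$ at every $s\in(0,1)$ where $V_k$ is continuous.

Let $D$ be the set of those $k$ for which $m_k\le8^{-k}$ on $\mathcal U$. Each
$V_k$ is differentiable almost everywhere, and for $k\in D$ we have
$\int_0^1V_k'\le V_k(1)=W_k(1)\le8^{-k}$. So we can fix $s\in(0,1)$ at which all the
$V_k$ are differentiable and $\sum_{k\in D}4^kV_k'(s)<+\infty$. Choose $R>0$ and
$r_k>0$, with $r_k=2^{-k}$ for $k\in D$, such that $V_k'(s)<(r_kR)^2$ for all $k$.
We put
\[
u:=\rho^s\bar w,\qquad v:=u\log\rho.
\]

Then (iv) holds, and (ii) follows from $V_k(s)=W_k(s)$. We have $u\ll v$ by (W1),
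and $\eps_{n+1}u_{n+1}\le u\le v\le\rho^{3/2}\bar w$. Together with (\ref{wbar}),
this gives (i).

To prove (iii), take $0<h<1-s$ and $(x,t)\in P_k$ with
$t+\|x\|^2_{\rho^hu}\le V_k(s+h)+h^2$. Since $\rho^h\ge1+h\log\rho$,
\[
V_k(s)+h\|x\|_v^2\le t+\|x\|_u^2+h\|x\|_v^2\le V_k(s+h)+h^2.
\]
It follows that $\|x\|_v\le r_kR$ for small $h$, and that $t+\|x\|_u^2$ tends to
$V_k(s)=m_k(u)$ as $h\downarrow0$.
\end{dem}

We now repeat this step $\omega_1$ times.

\begin{thm}\label{space}
Assume $\diamondsuit$. There is an infinite-dimensional lc space $X$ which is
complete, nuclear and reflexive, has a Schauder basis, and is such that both $X$
and its strong dual have property \emph{(V)}. The topologies of both spaces are
generated by Hilbertian norms.
\end{thm}

\begin{dem}
\emph{The weights.} Apply $(\diamondsuit)$ to
$\Lambda:=\{0,1,2,\dots\}\times\R^{\N}\times\R$. For $E\subset\Lambda$ write
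$E(k):=\{(x,t)\mid(k,x,t)\in E\}$. We define weights such that
\begin{equation}
u_\alpha\ll u_\beta\ll v_\beta\ll v_\alpha\quad\text{for }\alpha<\beta<\omega_1.
\label{gap}
\end{equation}
Start with any $u_0\ll v_0$. At successor stages put
$u_{\alpha+1}:=u_\alpha^{2/3}v_\alpha^{1/3}$ and
$v_{\alpha+1}:=u_\alpha^{1/3}v_\alpha^{2/3}$. At a limit stage $\gamma$, fix a
strictly increasing sequence $(\alpha_n)$ with supremum $\gamma$, and let
$P_k:=A_\gamma(k)$ for $k\in\N$. There are three cases.

(a) If $A_\gamma(0)=\{(b,1)\}$ and the data $(u_{\alpha_n})$, $(v_{\alpha_n})$, $b$,
$(P_k)$ satisfy the assumptions of Lemma \ref{step}, take the weights $u,v$ that it
provides and put $(u_\gamma,v_\gamma):=(u,v)$.

(b) If $A_\gamma(0)=\{(b,-1)\}$ and the data $(1/v_{\alpha_n})$,
$(1/u_{\alpha_n})$, $b$, $(P_k)$ satisfy these assumptions, take the corresponding
$u,v$ and put $(u_\gamma,v_\gamma):=(1/v,1/u)$.

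(c) Otherwise proceed as in (a), with $b=\theta$ and every $P_k$ replaced by
$\{(\theta,0)\}$.

In each case (\ref{gap}) is preserved, by Lemma \ref{step}(i).

\medskip
\emph{The spaces.} Define
\[
X:=\bigcap_{\alpha<\omega_1}H(u_\alpha),\qquad
X_1:=\bigcap_{\alpha<\omega_1}H(1/v_\alpha),
\]
with the topologies generated by the norms $\|\cdot\|_{u_\alpha}$ and
$\|\cdot\|_{1/v_\alpha}$, respectively. A Cauchy net in $X$ converges in each
$H(u_\alpha)$ to its coordinatewise limit, so $X$ is complete. The unit vectors form
a Schauder basis. By (W1) the inclusions $H(u_{\alpha+1})\to H(u_\alpha)$ are
Hilbert--Schmidt, so $X$ is nuclear. By (\ref{gap}) and (W3), each closed ball of
each $H(v_\gamma)$ is a compact subset of $X$.

\medskip
\emph{Property} (V). Let $B\subset X$ be nonempty and bounded, and let
$f_k:X\to[0,+\infty]$ be proper. Put $b(i):=\sup_{x\in B}|x(i)|$. For every
$\alpha$ the sequence $b^2u_{\alpha+1}$ is bounded, so $b\in X$ by (W1). Define
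$E\subset\Lambda$ by
\[
E(0):=\{(b,1)\},\qquad E(k):=\epi f_k\quad(k\in\N).
\]
As $H(u_\alpha)\times\R$ is a separable metric space, there is
$\pi(\alpha)<\omega_1$ such that $(E\cap\Lambda_{\pi(\alpha)})(k)$ is dense in
$E(k)$ for its topology, for all $k\ge0$. Let $\gamma$ be the ordinal that
$(\diamondsuit)$ associates with $E$ and $\pi$. Then case (a) occurred at stage
$\gamma$. Moreover, $P_k$ is a subset of $\epi f_k$ which is dense in it for the
topology of $H(u_\alpha)\times\R$, for every $\alpha<\gamma$. In the notation of
Lemma \ref{step}, this gives
\begin{equation}
m_k(w)=\inf_X\,(f_k+\|\cdot\|_w^2)\quad\text{for all }w\in\mathcal U.\label{reflect}
\end{equation}
Put $p:=\|\cdot\|_{u_\gamma}$ and $K:=\{x\mid\|x\|_{v_\gamma}\le R\}$. Using (iii),
(ii) and (\ref{reflect}), in this order, we obtain
\[
\inf_{r_kK}(f_k+p^2)\le m_k(u_\gamma)
=\sup_{w\in\mathcal U,\ w\le u_\gamma}m_k(w)\le\inf_X(f_k+p^2).
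\]
If $f_k$ satisfies (\ref{small}), then $m_k\le8^{-k}$ on $\mathcal U$ by
(\ref{reflect}), and so $r_k=2^{-k}$. Finally, (i) gives
\begin{equation}
p(x)\le\|x\|_{v_\gamma}\le1\quad\text{for all }x\in B.\label{bounded}
\end{equation}
Thus $X$ has (V). The same argument, with $E(0)=\{(b,-1)\}$ and case (b), applies to
$X_1$.

\medskip
\emph{Duality.} By (\ref{bounded}), each bounded subset of $X$ lies in a ball of
some $H(v_\gamma)$. In the same way, each bounded subset of $X_1$ lies in a ball of
some $H(1/u_\gamma)$. In particular $X_1=\bigcup_\gamma H(1/u_\gamma)$, and this
union is the dual of $X$ for the pairing $\sum_ix(i)y(i)$. The strong topology is
that of uniform convergence on the balls of the spaces $H(v_\gamma)$, so it is
generated by the norms $\|\cdot\|_{1/v_\gamma}$. Hence $X_1$ is the strong dual of
$X$. By symmetry $X$ is the strong dual of $X_1$, and $X$ is reflexive.
\end{dem}

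\begin{rem}
\emph{Bounded sets of $X$ and of its strong dual are relatively compact. Therefore
all normable subspaces of these two spaces are finite-dimensional. By (\ref{gap}),
neither space is metrizable.}
\end{rem}

The next corollary contains (\ref{vp}), which is the case $q=0$.

\begin{cor}\label{smooth}
Let $X$ be the space of Theorem \emph{\ref{space}}, $B\subset X$ a bounded set, and
$q$ a continuous Hilbertian norm or zero. Let $z_k\in X$, and let $f_k$ be proper
lsc functions such that each $f_k+\frac12q(\cdot-z_k)^2$ is bounded below. Then
there is a continuous Hilbertian norm $p\ge q$, with $p^2\le q^2+1$ on $B$, such
that every function $f_k+\frac12p(\cdot-z_k)^2$, $k\in\N$, attains its minimum.
\end{cor}

\begin{dem}
Apply (V) to the functions $2f_k(z_k+\cdot)+q^2$, each diminished by its infimum.
If $p_0$ is the resulting norm, put $p^2:=q^2+p_0^2$. An lsc function attains its
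minimum on the compact set $r_kK$.
\end{dem}

\section{Normal cones and subdifferential calculus\label{s4}}

Throughout this section $X$ is the space of Theorem \ref{space}, and $Y$ carries the
strong topology. No continuity or epi-pointedness is required of the functions. We
use repeatedly the following instance of the Moreau--Rockafellar sum rule: if
$\Phi\in\Gamma_0(X)$, $p$ is a continuous Hilbertian norm, and $x$ minimizes
$\Phi-z^*+\frac12p(\cdot-z)^2$, then
\begin{equation}
z^*-J_p(x-z)\in\partial\Phi(x).\label{fermat}
\end{equation}

\begin{thm}\label{normal}
Formulas \emph{(\ref{seq})} and \emph{(\ref{net})} hold for every
$\Phi\in\Gamma_0(X)$ and $\bar x\in\dom\Phi$. More precisely,
$\xi\in\mathrm N_{[\Phi\le\Phi(\bar x)]}(\bar x)$ if and only if there are sequences
\[
x_k\to\bar x,\qquad\mu_k\ge0,\qquad y_k\in\mu_k\partial\Phi(x_k),\qquad y_k\to\xi.
\]
They can be chosen so that $\mu_k(\Phi(x_k)-\Phi(\bar x))\to0$ and
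$\langle y_k,x_k-\bar x\rangle\to0$.
\end{thm}

\begin{dem}
We may assume that $\bar x=\theta$ and $\Phi(\theta)=0$. Put $S:=[\Phi\le0]$.
Convergent sequences of $Y$ are equicontinuous, so the pairing is sequentially
continuous on $Y\times X$.

Let $\xi\in\mathrm N_S(\theta)$. For each $k$, the vector $\xi$ belongs to the
closure of
\[
C_k:=\bigcup_{\mu>0}\partial_{8^{-k}}(\mu\Phi)(\theta).
\]
This is contained in \cite[Corollary 7]{HS}, and here is a direct argument. The
function $h(y):=\inf_{\mu>0}\mu\Phi^*(y/\mu)$ is proper, convex and nonnegative,
and $h^*=\sup_{\mu>0}\mu\Phi=\mathrm I_S$. Since $X$ is reflexive, the lsc hull of
$h$ is $\sigma_S$, which vanishes at $\xi$. It remains to note that
$[h<8^{-k}]\subset C_k$.

The functions $\mathrm I_{C_k-\xi}$ thus satisfy (\ref{small}). By property (V) of
$Y$, there is a compact $L\subset Y$ such that $C_k-\xi$ meets $2^{-k}L$ for all
$k$. So we find $\mu_k>0$ and $z_k^*\in\partial_{8^{-k}}(\mu_k\Phi)(\theta)$ with
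$z_k^*\to\xi$. The lsc functions
\[
f_k:=\mu_k\Phi-z_k^*+8^{-k}
\]
are nonnegative and $f_k(\theta)=8^{-k}$. By property (V) of $X$, there are $p$ and
a compact $K\subset X$ such that each $f_k+p^2$ has a minimizer $x_k\in2^{-k}K$.
Then $x_k\to\theta$ and, by (\ref{fermat}),
\[
y_k:=z_k^*-2J_px_k\in\mu_k\partial\Phi(x_k),\qquad y_k\to\xi.
\]
In particular $\langle y_k,x_k\rangle\to0$ and $\langle z_k^*,x_k\rangle\to0$. Since
$0\le f_k(x_k)\le8^{-k}$, we also have $\mu_k\Phi(x_k)\to0$. This proves the
inclusion ``$\subset$'' in both formulas.

For the opposite inclusions, note that every $y\in\mu\partial\Phi(x)$ with
$\mu\ge0$ satisfies
\begin{equation}
\langle y,z\rangle\le\langle y,x\rangle+\mu(\Phi(z)-\Phi(x))
\quad\text{for all }z\in S.\label{ineq}
\end{equation}
This settles (\ref{net}). Now let $x_k\to\theta$ and
$\mu_k\partial\Phi(x_k)\ni y_k\to\xi$. If $\theta$ minimizes $\Phi$, the last term
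of (\ref{ineq}) is nonpositive, and $\xi\in\mathrm N_S(\theta)$. Otherwise
$[\Phi<0]$ is dense in $S$. For $z$ in this set, lower semicontinuity gives
$\Phi(z)<\Phi(x_k)$ for large $k$, and (\ref{ineq}) again yields
$\langle\xi,z\rangle\le0$.
\end{dem}

We turn to the theorems of Br\o ndsted--Rockafellar and Bishop--Phelps. In the first
one, a norm and a bounded set share the two roles of the unit ball.

\begin{cor}\label{br}
Let $\Phi\in\Gamma_0(X)$ and $z^*\in\partial_\eps\Phi(z)$. Let $q$ be a continuous
Hilbertian norm, and $B$ a nonempty bounded set with $\sup_Bq<1$. Then there are
$x\in X$ and $x^*\in\partial\Phi(x)$ such that
\[
q(x-z)\le\sqrt\eps,\qquad\sup_{d\in B}|\langle x^*-z^*,d\rangle|\le\sqrt\eps.
\]
Consequently, the domain of $\partial\Phi$ is dense in $\dom\Phi$, and its range is
strongly dense in $\dom\Phi^*$.
\end{cor}

\begin{dem}
Apply Corollary \ref{smooth} to $\Phi-z^*$, the point $z$ and a large multiple of
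$B$. We get $p\ge q$ with $p\le1$ on $B$, and a point $x$ with
$x^*:=z^*-J_p(x-z)\in\partial\Phi(x)$. Adding the inequalities that define $x^*$ and
$z^*$ as subgradient and $\eps$-subgradient gives
\[
p(x-z)^2=\langle z^*-x^*,x-z\rangle\le\eps.
\]
Both estimates follow, the second by the Cauchy--Schwarz inequality. For the last
assertion, recall that $\partial_\eps\Phi$ has domain $\dom\Phi$ and range
$\dom\Phi^*$ for every $\eps>0$.
\end{dem}

\begin{cor}
Let $C\subset X$ be nonempty, closed and convex. The support points of $C$ are dense
in its boundary, and the functionals that attain their supremum on $C$ are strongly
dense in $\dom\sigma_C$.
\end{cor}

\begin{dem}
The second assertion is Corollary \ref{br} for $\Phi=\mathrm I_C$. Let $z$ be a
boundary point and $q$ a continuous Hilbertian norm. Choose $d$ with $z+d\notin C$
and $q(d)<1/2$. By separation there is $z^*\in Y$ with $\langle z^*,d\rangle=1$ and
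$\sigma_C(z^*)<\langle z^*,z\rangle+1$. Corollary \ref{br}, with $\eps=1$ and
$B=\{2d\}$, gives $x\in C$ and $x^*\in\mathrm N_C(x)$ such that $q(x-z)\le1$ and
$\langle x^*,d\rangle\ge1/2$. So $x$ is a support point, and $q$ was arbitrary.
\end{dem}

Rockafellar's two theorems can now be proved by the proximal method that Moreau
\cite{M} used in Hilbert spaces.

\begin{cor}\label{rock}
For every $\Phi\in\Gamma_0(X)$ the operator $\partial\Phi$ is maximal monotone. If
$\Psi\in\Gamma_0(X)$ and $\partial\Phi\subset\partial\Psi$, then $\Psi=\Phi+c$ for
some $c\in\R$.
\end{cor}

\begin{dem}
Let $(z,z^*)$ be monotonically related to the graph of $\partial\Phi$. Choose a
continuous Hilbertian norm $q$ for which $\Phi-z^*$ has a $q$-continuous affine
minorant. Corollary \ref{smooth} and (\ref{fermat}) give $p$ and $x$ with
$x^*:=z^*-J_p(x-z)\in\partial\Phi(x)$. Then
$0\le\langle x^*-z^*,x-z\rangle=-p(x-z)^2$. Hence $(z,z^*)=(x,x^*)$, which proves
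maximality.

For the second assertion, write
$\Phi_p(z):=\inf_x\{\Phi(x)+\frac12p(x-z)^2\}$, and define $\Psi_p$ likewise. Fix
$z_0$ with $\partial\Phi(z_0)\neq\emptyset$, so that $\Phi(z_0)$ and $\Psi(z_0)$ are
finite. Take any $z_1\in X$ and put $z_t:=(1-t)z_0+tz_1$. Let $q$ be a continuous
Hilbertian norm for which both $\Phi$ and $\Psi$ have $q$-continuous affine
minorants. By Corollary \ref{smooth} there is $p\ge q$ such that the infimum
defining $\Phi_p(z_t)$ is attained at some $x_t$, for all rational $t\in[0,1]$.

Then $J_p(z_t-x_t)\in\partial\Phi(x_t)\subset\partial\Psi(x_t)$. So this functional
is a subgradient at $z_t$ of both $\Phi_p$ and $\Psi_p$. It follows that the finite
convex functions $t\mapsto\Phi_p(z_t)$ and $t\mapsto\Psi_p(z_t)$ have the same right
derivative on $[0,1)$, whence
\[
\Phi_p(z_1)+\Psi_p(z_0)=\Psi_p(z_1)+\Phi_p(z_0).
\]
Let $q$ increase in the directed set of continuous Hilbertian norms. We have
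$\Phi_q\le\Phi_p\le\Phi$, and $\Phi_q\to\Phi$ pointwise because $\Phi$ is the
supremum of its continuous affine minorants. The same holds for $\Psi$. In the limit,
$\Phi(z_1)+\Psi(z_0)=\Psi(z_1)+\Phi(z_0)$.
\end{dem}

\section{Spaces with a Schauder basis\label{s5}}

We now show that the preceding results cannot be obtained in ZFC alone. In this
section $X$ is an lc space with a Schauder basis $(e_i)$. We identify $x\in X$ with
its sequence of coefficients, and $y\in Y$ with $(\langle y,e_i\rangle)_i$. Then $X$
and $Y$ are subspaces of $\R^{\N}$ containing the finitely supported sequences, and
$\langle y,x\rangle=\sum_ix(i)y(i)$. For arbitrary $x,y\in\R^{\N}$ put
\[
[x,y]:=\sup_I\Big|\sum_{i\in I}x(i)y(i)\Big|,
\]
where $I$ runs over the finite intervals of $\N$. This function is lsc on
$\R^{\N}\times\R^{\N}$ and finite on $X\times Y$.

\begin{lem}\label{three}
Assume that $X$ has property \emph{(S)}.

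\emph{(i)} There are $x_0\in X$ and $y_0\in Y$ with no zero coordinate.

\emph{(ii)} Let $I_k$ be pairwise disjoint finite intervals, and let $a_k,b_k$ be
sequences supported in $I_k$ with $\langle b_k,a_k\rangle\ge8^k$. Then there is
$(x,y)\in X\times Y$ such that
$\max\{|\langle b_k,x\rangle|,|\langle y,a_k\rangle|\}\ge2^k$ for all $k\in\N$.

\emph{(iii)} Let $F_1,F_2,\dots$ be finitely or countably many coordinatewise bounded
subsets of $Y$. Suppose that for each $n$ there is $x_n\in X$ with
$\sup_{y\in F_n}[x_n,y]=+\infty$. Then a single $x\in X$ satisfies
$\sup_{y\in F_n}[x,y]=+\infty$ for all $n$. The same holds with $X$ and $Y$
exchanged.
\end{lem}

\begin{dem}
Each function used below is a sum of nonnegative, weakly continuous convex functions
and is finite at $\theta$. So it has a subgradient at some point.

(i) If $y$ is a subgradient at $x$ of $x\mapsto\sum_i2^{-i}e^{x(i)}$, then
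differentiation along $e_i$ gives $y(i)=2^{-i}e^{x(i)}>0$. The same function on $Y$
provides $x_0$.

(ii) Let $y\in\partial\Phi(x)$, where
\[
\Phi(x):=\sum_k2^{-k}\max\{0,1-2^{-k}\langle b_k,x\rangle\}.
\]
A displacement along $a_k$ affects only the $k$-th term. Therefore
$\langle b_k,x\rangle<2^k$ implies
$\langle y,a_k\rangle=-4^{-k}\langle b_k,a_k\rangle\le-2^k$.

(iii) Since $F_n$ is coordinatewise bounded, the supremum remains infinite if we use
only intervals lying beyond a given integer. So we can choose pairwise disjoint finite
intervals $I_{n,j}$ and $y_{n,j}\in F_n$, $j\in\N$, such that
$|\langle y_{n,j},a_{n,j}\rangle|\ge4^j$. Here $a_{n,j}$ equals $x_n$ on $I_{n,j}$
and zero elsewhere. Let $x\in\partial\Psi(y)$, where
\[
\Psi(y):=\sum_{n,j}2^{-n-j}e^{\langle y,a_{n,j}\rangle}.
\]
Differentiating along the coordinates, we get
$x=2^{-n-j}e^{\langle y,a_{n,j}\rangle}x_n$ on $I_{n,j}$. Hence
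$[x,y_{n,j}]\ge2^{j-n}e^{-[x_n,y]}$, which tends to $+\infty$ with $j$. The argument
is symmetric in $X$ and $Y$.
\end{dem}

We say that $(X,Y)$ is \emph{countably separated} if $X\times Y$ is the union of a
sequence of rectangles $E_n\times F_n$, on each of which $[\cdot,\cdot]$ is bounded.

\begin{lem}\label{barrel}
If $X$ has property \emph{(S)} and $(X,Y)$ is countably separated, then $X$ contains a
bounded barrel.
\end{lem}

\begin{dem}
Take $x_0,y_0$ from Lemma \ref{three}(i). Replace each $E_n\times F_n$ by the
rectangles
\[
\{x\in E_n\mid[x,y_0]\le j\}\times\big(\{y\in F_n\mid[x_0,y]\le j\}\cup\{y_0\}\big),
\qquad j\in\N.
\]
We may thus assume that every $F_n$ contains $y_0$ and is coordinatewise bounded. Put
\[
\nu_n(x):=\sup_{y\in F_n}[x,y],\qquad D_n:=\{x\in X\mid\nu_n(x)\le1\},\qquad
\nu_n'(y):=\sup_{x\in D_n}[x,y].
\]
The set $D_n$ is closed, absolutely convex and coordinatewise bounded. Also, $\nu_n$
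is finite on $E_n$ and $\nu_n'\le1$ on $F_n$.

By Lemma \ref{three}(iii) there is $x\in X$ such that $\nu_n(x)=+\infty$ whenever
$\nu_n$ is not finite on all of $X$. There is likewise $y\in Y$ such that
$\nu_n'(y)=+\infty$ whenever $\nu_n'$ is not finite on all of $Y$. Choose $n$ with
$(x,y)\in E_n\times F_n$. Then $\nu_n$ is finite on $X$, so $D_n$ is a barrel. And
$\nu_n'$ is finite on $Y$, so $D_n$ is weakly bounded, hence bounded.
\end{dem}

\begin{thm}\label{converse}
Assume \emph{(C)}. Every lc space with a Schauder basis and property \emph{(S)}
contains a bounded barrel. If the space is also barrelled, then it is a Banach space.
\end{thm}

\begin{dem}
A barrelled space with a bounded barrel is normable, and Lemma \ref{fonf} then gives
completeness. By Lemma \ref{barrel}, it suffices to show that $(X,Y)$ is countably
separated.

For $k\ge1$ and $m\ge0$, a \emph{$(k,m)$-test} is a triple $(I,a,b)$ in which $I$ is a
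finite interval with $\min I>m$, and $a,b$ are rational sequences supported in $I$
with $\langle b,a\rangle>8^k$. Enumerate the $(k,m)$-tests by $\N$. Each $\tau\in T$
determines a sequence of tests: $(I_k,a_k,b_k)$ is the $\tau(k)$-th
$(k,\max I_{k-1})$-test, where $\max I_0:=0$. The $k$-th test depends only on
$\tau(1),\dots,\tau(k)$.

Take $x_0,y_0$ from Lemma \ref{three}(i). For $N\in\N$, let $\mathcal R_N$ be the
closed set of all $((x,y),\tau,(x',y'))\in Z\times T\times Z$ such that $[x,y']\le N$,
$[x',y]\le N$, and
\begin{equation}
[x_0,y']\le N,\quad[x',y_0]\le N,\quad
\max\{|\langle b_j,x'\rangle|,|\langle y',a_j\rangle|\}\ge2^j\ \text{ for all }j.
\label{test}
\end{equation}
By Lemma \ref{three}(ii), the hypothesis of (C) holds for $A:=X\times Y$ and
$\mathcal R:=\bigcup_N\mathcal R_N$. Let $g$ be the resulting Borel map, and from now
on write $(x',y'):=g(\tau,\sigma)$.

A \emph{cylinder of length $l$} is a subset of $T\times T$ obtained by prescribing the
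first $l$ coordinates of $\tau$ and $\sigma$. A condition holds \emph{generically} in
a cylinder if it fails only on a meager subset of it. Consider the countably many pairs
$(N,O)$ such that $O$ is a cylinder of some length $k-1$ with $2^k>N+1$, and
(\ref{test}) holds generically in $O$. For each of them define
\begin{align*}
E_{N,O}&:=\{x\in X\mid[x,y']\le N\text{ generically in }O\},\\
F_{N,O}&:=\{y\in Y\mid[x',y]\le N\text{ generically in }O\}.
\end{align*}
Given $(x,y)\in X\times Y$, the Borel set
$\{(\tau,\sigma)\mid((x,y),\tau,g(\tau,\sigma))\in\mathcal R_N\}$ is non-meager for
some $N$. It is then comeager in cylinders of arbitrarily large length. So the
rectangles $E_{N,O}\times F_{N,O}$ cover $X\times Y$.

Fix such a pair $(N,O)$, with $O$ of length $k-1$. The integer $m:=\max I_{k-1}$ is
constant on $O$. We claim that
\begin{equation}
\Big|\sum_{i\in I}x(i)y(i)\Big|\le8^k\quad\text{for }x\in E_{N,O},\ y\in F_{N,O}
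\text{ and }\min I>m.\label{claim}
\end{equation}
Suppose not. Changing the sign of $x$ if necessary, we may assume that the sum exceeds
$8^k$. Approximating $x$ and $y$ on $I$ by rational sequences, we obtain a
$(k,m)$-test $(I,a,b)$ with
\[
N\sum_{i\in I}\frac{|a(i)-x(i)|}{|x_0(i)|}\le1,\qquad
N\sum_{i\in I}\frac{|b(i)-y(i)|}{|y_0(i)|}\le1.
\]
The points of $O$ whose $k$-th test is $(I,a,b)$ form a nonempty open set. By Baire's
theorem, one of them satisfies (\ref{test}) as well as $[x,y']\le N$ and
$[x',y]\le N$. At this point $|y'(i)|\le N/|x_0(i)|$ and $|x'(i)|\le N/|y_0(i)|$.
Hence
\[
|\langle y',a\rangle|\le[x,y']+1<2^k,\qquad|\langle b,x'\rangle|\le[x',y]+1<2^k.
\]
This contradicts (\ref{test}) and proves (\ref{claim}).

Thus $[x,y]\le8^k+\sum_{i\le m}|x(i)y(i)|$ on $E_{N,O}\times F_{N,O}$. It remains to
split this rectangle into countably many rectangles on which the first $m$ coordinates
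are bounded.
\end{dem}

Combining the two directions, we obtain the announced result.

\begin{cor}\label{indep}
Let \emph{(P)} be any one of the following properties of an lc space $X$, each being
required for all $\Phi\in\Gamma_0(X)$:

\emph{(i)} $\Phi$ has a subgradient at some point;

\emph{(ii)} the domain of $\partial\Phi$ is dense in $\dom\Phi$;

\emph{(iii)} $\partial\Phi$ is maximal monotone;

\emph{(iv)} formula \emph{(\ref{seq})} holds at every $\bar x\in\dom\Phi$;

\emph{(v)} formula \emph{(\ref{net})} holds at every $\bar x\in\dom\Phi$.

\noindent If ZFC is consistent, then the statement ``every barrelled space with a
Schauder basis and property \emph{(P)} is a Banach space'' is independent of ZFC.
\end{cor}

\begin{dem}
Under $\diamondsuit$ the statement fails, by Theorems \ref{space} and \ref{normal} and
Corollaries \ref{br} and \ref{rock}. Each of (i)--(v) implies (S); for (iv) and (v),
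note that a normal cone is never empty. So the statement holds under (C), by Theorem
\ref{converse}. Each of $\diamondsuit$ and (C) is consistent relative to ZFC, by
\cite{J} and Lemma \ref{cohen}.
\end{dem}

\begin{rem}
\emph{Two questions remain open here. We do not know whether CH can replace
$\diamondsuit$ in Theorem \ref{space}. Also, if the basis is dropped from
(\ref{statement}), Theorem \ref{space} still shows that the statement is unprovable,
but we do not know whether it is consistent.}
\end{rem}

\section{Appendix: Auxiliary Lemmas and Their Proofs}

The first lemma is the only place where forcing is used. It is a reflection argument
of a standard kind.

\begin{lem}\label{cohen}
Principle \emph{(C)} holds in the model obtained by adding $\aleph_2$ Cohen reals to a
model of ZFC and CH.
\end{lem}

\begin{dem}
Let $M$ be the ground model and $(c_\beta)_{\beta<\omega_2}$ the generic sequence of
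elements of $T$. For $\alpha\le\omega_2$ put $M_\alpha:=M[(c_\beta)_{\beta<\alpha}]$.
Points of $T$ and $Z$, and codes of Borel sets and maps, are all called reals. We use
the following standard facts \cite{Je,Ku}.

(a) Cardinals and cofinalities are preserved, and $M_\alpha$ has $\aleph_1$ reals for
$\alpha<\omega_2$.

(b) Each real of $M_\alpha$ belongs to $M[(c_\beta)_{\beta\in J}]$ for some countable
$J\subset\alpha$ with $J\in M$.

(c) If $J\in M$ is a countable subset of $\omega_2\setminus\alpha$, then
$c_J:=(c_\beta)_{\beta\in J}$ lies in no meager Borel subset of $T^J$ coded in
$M_\alpha$. Each real of $M_\alpha[c_J]$ is the image of $c_J$ under a Borel map coded
in $M_\alpha$. Meagerness of a coded Borel set is absolute between these models.

We work in $M_{\omega_2}$. Suppose that $A$ and $\mathcal R$ satisfy the hypothesis of
(C) but not its conclusion. For each code of a Borel map $g:T\times T\to Z$, choose
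$z_g\in A$ such that
\[
G_g:=\{(\tau,\sigma)\mid(z_g,\tau,g(\tau,\sigma))\in\mathcal R\}
\]
is meager. By (a) and (b), for each $\beta<\omega_2$ there is $\beta'$ with
$\beta<\beta'<\omega_2$ such that $z_g\in M_{\beta'}$ for every code $g\in M_\beta$.
Start from a stage that contains a code of $\mathcal R$, and iterate this operation
$\omega_1$ times. The supremum $\alpha<\omega_2$ of the resulting ordinals has
cofinality $\omega_1$. By (b), each real of $M_\alpha$ appears at an earlier stage.
Therefore $G_g$ is coded in $M_\alpha$ for every code $g\in M_\alpha$.

Put $\tau:=c_\alpha$, and choose $w\in Z$ with $(z,\tau,w)\in\mathcal R$ for all
$z\in A$. By (b), $w\in M_\alpha[c_J]$ for some countably infinite $J\in M$ with
$\alpha\in J\subset\omega_2\setminus\alpha$. Identify $T^{J\setminus\{\alpha\}}$ with
$T$ by a homeomorphism coded in $M$, so that $c_J$ becomes a pair $(\tau,\sigma)$. By
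(c), $w=g(\tau,\sigma)$ for some $g$ coded in $M_\alpha$. Since $z_g\in A$, we get
$(\tau,\sigma)\in G_g$. This contradicts (c).
\end{dem}

The last lemma is a version for functions of Fonf's theorem on supportless sets
\cite{F}. We include a short proof.

\begin{lem}\label{fonf}
A normed space with property \emph{(S)} is complete.
\end{lem}

\begin{dem}
Suppose that $X$ is not complete. Then its completion contains a point
$\xi=\sum_nz_n\notin X$, with $z_n\in X$ and $\|z_n\|\le8^{-n}$. Put
\[
w_n:=2^{-n}\xi-4^nz_n,\qquad\ell_n(y):=\langle y,w_n\rangle+\frac1n,\qquad
\Psi:=\sup_n\ell_n.
\]
Since $\|w_n\|=O(2^{-n})$, the convex function $\Psi$ is finite and strictly positive
on $Y$.

We have $\sum_{m>N}4^{-m}w_m\in X-c_N\xi$, where
$c_N:=1-\sum_{m>N}8^{-m}\in[1/2,1]$. So, with $\lambda:=2^{-n}/c_N$, the affine
function
\[
\frac{\ell_n+\lambda\sum_{m>N}4^{-m}\ell_m}{1+\lambda\sum_{m>N}4^{-m}}
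\]
has its slope in $X$. It lies below $\Psi$ and tends pointwise to $\ell_n$ as
$N\to\infty$. Hence $\Psi$ is weak* lsc, and $\Psi\in\Gamma_0(Y)$.

On the other hand, $\ell_n\to0$ uniformly on norm bounded sets. Thus, on a norm
neighborhood of any given point, $\Psi$ is the maximum of finitely many $\ell_n$. Every
subgradient of $\Psi$ is therefore a convex combination of finitely many $w_n$. Such a
vector belongs to $X+t\xi$ for some $t>0$, and so not to $X$. This contradicts (S).
\end{dem}

\begin{thebibliography}{99}

\bibitem{BP}\textsc{E. Bishop and R. R. Phelps}, \emph{The support functionals of a
convex set}, Proc. Sympos. Pure Math. VII, Amer. Math. Soc., Providence (1963),
pp. 27--35.

\bibitem{BoP}\textsc{J. M. Borwein and D. Preiss}, \emph{A smooth variational principle
with applications to subdifferentiability and to differentiability of convex
functions}, Trans. Amer. Math. Soc. 303 (1987), pp. 517--527.

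\bibitem{BT}\textsc{J. M. Borwein and D. W. Tingley}, \emph{On supportless convex
sets}, Proc. Amer. Math. Soc. 94 (1985), pp. 471--476.

\bibitem{BR}\textsc{A. Br\o ndsted and R. T. Rockafellar}, \emph{On the
subdifferentiability of convex functions}, Proc. Amer. Math. Soc. 16 (1965),
pp. 605--611.

\bibitem{CT}\textsc{A. Cabot and L. Thibault}, \emph{Sequential formulae for the normal
cone to sublevel sets}, Trans. Amer. Math. Soc. 366 (2014), pp. 6591--6628.

\bibitem{CCH}\textsc{S. Caro, R. Correa and A. Hantoute}, \emph{Normal cones to
sublevel sets of convex and quasi-convex supremum functions}, arXiv:2602.10342 (2026).

\bibitem{CHP}\textsc{R. Correa, A. Hantoute and P. P\'erez-Aros}, \emph{On
Br\o ndsted--Rockafellar's theorem for convex lower semicontinuous epi-pointed
functions in locally convex spaces}, Math. Program. 168 (2018), pp. 631--643.

\bibitem{E}\textsc{M. Eidelheit}, \emph{Zur Theorie der Systeme linearer Gleichungen},
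Studia Math. 6 (1936), pp. 139--148.

\bibitem{F}\textsc{V. P. Fonf}, \emph{On supportless convex sets in incomplete normed
spaces}, Proc. Amer. Math. Soc. 120 (1994), pp. 1173--1176.

\bibitem{H}\textsc{A. H. Hamel}, \emph{Phelps' lemma, Dane\v s' drop theorem and
Ekeland's principle in locally convex spaces}, Proc. Amer. Math. Soc. 131 (2003),
pp. 3025--3038.

\bibitem{HS}\textsc{A. Hantoute and A. Svensson}, \emph{A general representation of
$\delta$-normal sets to sublevels of convex functions}, arXiv:1710.10187 (2017).

\bibitem{Je}\textsc{T. Jech}, Set Theory, 3rd ed., Springer, Berlin, 2003.

\bibitem{J}\textsc{R. B. Jensen}, \emph{The fine structure of the constructible
hierarchy}, Ann. Math. Logic 4 (1972), pp. 229--308.

\bibitem{K}\textsc{V. Klee}, \emph{On a question of Bishop and Phelps}, Amer. J. Math.
85 (1963), pp. 95--98.

\bibitem{Ku}\textsc{K. Kunen}, Set Theory: An Introduction to Independence Proofs,
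North-Holland, Amsterdam, 1980.

\bibitem{M}\textsc{J. J. Moreau}, \emph{Proximit\'e et dualit\'e dans un espace
hilbertien}, Bull. Soc. Math. France 93 (1965), pp. 273--299.

\bibitem{NV}\textsc{P. J. Nyikos and J. E. Vaughan}, \emph{On first countable,
countably compact spaces. I: $(\omega_1,\omega_1^*)$-gaps}, Trans. Amer. Math. Soc. 279
(1983), pp. 463--469.

\bibitem{P}\textsc{N. T. Peck}, \emph{Support points in locally convex spaces}, Duke
Math. J. 38 (1971), pp. 271--278.

\bibitem{R}\textsc{R. T. Rockafellar}, \emph{On the maximal monotonicity of
subdifferential mappings}, Pacific J. Math. 33 (1970), pp. 209--216.

\bibitem{Sch}\textsc{H. H. Schaefer and M. P. Wolff}, Topological Vector Spaces, 2nd
ed., Springer, New York, 1999.

\bibitem{St}\textsc{M. Struwe}, \emph{The existence of surfaces of constant mean
curvature with free boundaries}, Acta Math. 160 (1988), pp. 19--64.

\bibitem{T}\textsc{S. Todorcevic}, \emph{Biorthogonal systems and quotient spaces via
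Baire category methods}, Math. Ann. 335 (2006), pp. 687--715.

\bibitem{W}\textsc{G. Wachsmuth}, \emph{A convex, finite and lower semicontinuous
function with empty subdifferential}, J. Convex Anal. 32 (2025), pp. 877--882.

\end{thebibliography}

\end{document}
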